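\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\ens}{\mathrm{E}}
\newcommand{\mat}[1]{{\mathbf #1}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\Int}[1]{[\![#1]\!]}
\newcommand{\ins}{\mathrm{in}}

\begin{document}

\sloppy

\title{Parallel Degree of Block-Diagonal Encoding\\ for Random Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-density parity-check (LDPC) code is $K$ parallel encodable if the parity part of its parity check matrix can be chosen to consist of $K$ non-singular diagonal blocks of equal size.
Counting hypergraph partitions by cutsize gives a necessary condition for this property, which Nozaki evaluated for $K=2$.
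This paper proves a converse for every $K$.
We consider random regular codes of column weight $\gamma\ge3$ and row weight $\delta$ over a finite field, with $\gamma$ odd in the binary case.
We show that $K$ parallel encodability fails with high probability if $\delta$ is below an explicit value $\delta_K$, and holds with high probability if $\delta\ge(1+Ce^{-\gamma/4})\delta_K$, where $C$ is an absolute constant.
For large $\gamma$ and $\delta\le e^{\gamma^2/5}$, this determines the maximum parallel degree within one, and exactly for almost all such $\delta$.
For fixed $\gamma$ and large $\delta$, the maximum parallel degree has order $\delta^{1/(\gamma-2)}$, with explicit upper and lower constants.
The proofs give existence of the blocks, but no efficient algorithm to find them.
\end{abstract}

\section{Introduction}
A low-density parity-check (LDPC) code \cite{Gallager} is the kernel of a sparse $m\times n$ matrix $\mat H$.
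A systematic encoder selects $m$ columns that form a non-singular matrix $\mat H_P$, and obtains the parity part $\bs p$ from the message $\bs u$ by solving
\begin{equation}
 \mat H_P\bs p^T=-\mat H_I\bs u^T, \label{eq:enc}
\end{equation}
where $\mat H_I$ consists of the other columns.
Richardson and Urbanke \cite{RU} make $\mat H_P$ approximately triangular.
Nozaki \cite{Nozaki15} makes it block diagonal, so that $K$ processors can solve \eqref{eq:enc} independently.
The gain of this algorithm is governed by the largest possible number $K_{\max}$ of equal blocks, called the maximum parallel degree.

The problem of finding $K_{\max}$ for the regular ensemble with column weight $\gamma$ and row weight $\delta$ was raised in \cite{Nozaki16}.
That work shows that $K$ blocks require a balanced hypergraph partition of cutsize at most $n-m$, and it computes the average number of such partitions for $K=2$.
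The result is only a necessary condition, for two reasons.
A large average does not imply that a typical code has such a partition.
Moreover, a partition of small cutsize need not give non-singular blocks, since a single row that meets no uncut column already makes its block singular.

This paper supplies the sufficient condition, for all $K$.
Let $\gamma\ge3$, with $\gamma$ odd for binary codes.
The following statements hold with high probability as $n\to\infty$.
\begin{itemize}
\item
There is an explicit value $\delta_K=\gamma K^{\gamma-2}e^{-1+O(1/K)}$ such that the code is not $K$ parallel encodable for $\delta<\delta_K$, and is $K$ parallel encodable for $\delta\ge(1+Ce^{-\gamma/4})\delta_K$ (Theorem \ref{the:main}).
The constant $C$ is absolute.
\item
For fixed $\gamma$ and large $\delta$, the ratio $K_{\max}/\delta^{1/(\gamma-2)}$ lies between two explicit constants (Theorem \ref{the:degree}).
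For instance, $0.666\,\delta\le K_{\max}\le0.857\,\delta$ for $\gamma=3$, and the constants differ by less than $2\%$ for $\gamma=5$.
\item
For large $\gamma$ and $\delta\le e^{\gamma^2/5}$, the number $K_{\max}$ is one of two explicit consecutive integers, and it is the larger one for almost all such $\delta$ (Corollary \ref{cor:two}).
\end{itemize}

Our approach has four steps:
(1) counting only partitions in which every row meets at least two uncut columns,
(2) showing that the blocks of such a partition have full rank with probability bounded away from zero,
(3) bounding the growth rate for pairs of full rank partitions, and
(4) removing the remaining variance by conditioning on short cycles.
The rank condition is an input to step (3) as well as the goal.
It forbids dense sets of rows inside a block, and this makes our second moment bound uniform in $K$.

Among related works, Dembo et al.\ \cite{DMS} and Sen \cite{Sen} evaluate extremal cuts of random graphs and hypergraphs of large degree, and R\"aty and Tomon \cite{RT} bound the bisection width of regular hypergraphs.
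These works do not consider the rank of the parts.
Iketo and Nozaki \cite{IN} extract non-singular blocks by partitioning and evaluate the resulting encoder numerically.
We borrow several ideas.
Restricting to minimum degree two comes from the analysis of XORSAT \cite{DM,PS}.
Treating an overlap matrix row by row is due to Achlioptas and Naor \cite{AN}.
Step (4) is the method of Robinson and Wormald \cite{RW,Janson}, which was applied to colorings in \cite{KPW}.
Step (2) relies on the rank formula of Coja-Oghlan et al.\ \cite{rank}.
The full rank theorem of \cite{fullrank} assumes row weights at least three, so it does not apply to our blocks.

Section \ref{sec:pre} describes the ensemble and two known results.
Section \ref{sec:cond} states the condition for parallel encodability and proves its necessity.
Sections \ref{sec:mark}, \ref{sec:rank} and \ref{sec:growth} carry out steps (1), (2) and (3), respectively.
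Section \ref{sec:typ} carries out step (4) and derives the typical parallel degree.
Section \ref{sec:conc} gives a summary and open problems.

\section{Preliminaries \label{sec:pre}}
This section fixes the model and collects the tools used later.

\subsection{Regular LDPC Ensemble and Its Hypergraph}
Fix integers $\delta>\gamma\ge3$ and a finite field $\mathbb F_q$.
{\it Throughout the paper, $\gamma$ is odd if $q=2$.}
In the excluded case the rows of any diagonal block sum to zero, so no block is non-singular.

As in \cite{Nozaki16}, rows are called {\it vertices} and columns are called {\it nets}.
Take $n$ nets with $\gamma$ sockets each and $m=\gamma n/\delta$ vertices with $\delta$ sockets each.
A uniformly random matching between the two sets of sockets gives the $\xi:=\gamma n$ {\it edges} of the Tanner graph.
Every edge receives an independent uniform coefficient from $\mathbb F_q\setminus\{0\}$, and an entry of $\mat H$ is the sum of the coefficients between its vertex and its net.
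For general degrees, we call this construction the {\it configuration model}.
A net lies {\it inside} a vertex set $S$ if all of its edges end in $S$.

The ensemble $\ens(n,\gamma,\delta)$ is the above model conditioned on having no multiple edges.
The probability of this event is bounded away from zero, so we compute all probabilities without the conditioning.
The phrase {\it with high probability} (w.h.p.) refers to $n\to\infty$ with all other parameters fixed.

\subsection{Divergence}
We write $\Int{1,K}:=\{1,\dots,K\}$, and $H_2$ for the binary entropy in nats.
For a distribution $P$ and a non-negative measure $Q$, let $D(P\|Q):=\sum P\ln(P/Q)$.
Jensen's inequality gives, for every $F\ge0$,
\begin{equation}
 D(P\|Q)\ge\sum P\ln F-\ln\sum QF. \label{eq:dv}
\end{equation}
For numbers $x,y$, the symbol $D(x\|y)$ denotes the divergence between Bernoulli distributions.
It satisfies
\begin{equation}
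 \frac{(x-y)^2}{2\max\{x,y\}}\le x\ln\frac xy-x+y\le D(x\|y)\le x\ln\frac xy-x+y+\frac{(x-y)^2}{1-y}. \label{eq:ber}
\end{equation}

\subsection{Rank Formula and Small Subgraph Conditioning}
The {\it kernel} and {\it nullity} of a matrix refer below to linear dependencies among its rows.

\begin{lemma}[{\cite[Theorem 1.1]{rank}}] \label{lem:formula}
Consider a configuration model with $N$ vertices and bounded degrees.
Suppose that the degree distributions of the vertices and the nets converge to distributions with positive means and generating functions $A$ and $B$, respectively.
Then the nullity divided by $N$ converges in probability to
\begin{equation*}
 \max_{z\in[0,1]}\Bigl\{A\Bigl(1-\frac{B'(z)}{B'(1)}\Bigr)-\frac{A'(1)}{B'(1)}\bigl(1-B(z)-(1-z)B'(z)\bigr)\Bigr\}.
\end{equation*}
\end{lemma}

The statement in \cite{rank} concerns simple graphs with independent degrees.
The above form follows because changing $o(N)$ edges changes the rank by $o(N)$, the rank is concentrated by Azuma's inequality, and the model is simple with probability bounded away from zero.

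\begin{lemma}[\cite{RW}, {\cite[Theorem 1]{Janson}}] \label{lem:ssc}
Let $Y\ge0$ and the integer valued $X_1,X_2,\dots$ be random variables depending on $n$, with $\expect Y>0$.
Let $\lambda_k>0$ and $\epsilon_k>-1$ satisfy $\sum_k\lambda_k\epsilon_k^2<\infty$.
Suppose that the $X_k$ converge jointly to independent Poisson variables of means $\lambda_k$, and that under the measure weighted by $Y/\expect Y$ they converge jointly to independent Poisson variables of means $\lambda_k(1+\epsilon_k)$.
If $\limsup\expect[Y^2]/(\expect Y)^2\le\exp(\sum_k\lambda_k\epsilon_k^2)$, then $Y>0$ w.h.p.
\end{lemma}

\section{Condition for Parallel Encodability \label{sec:cond}}
This section states the main theorem and proves the necessary conditions.

\begin{definition}[$K$ parallel encodable \cite{Nozaki16}]
A {\it block-diagonalization} of $\mat H$ is a choice of $m$ columns which, after permuting rows and columns, form $\mathrm{diag}[\mat H_{P,1},\dots,\mat H_{P,K}]$ with non-singular square blocks.
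The code is $K$ {\it parallel encodable} if there is such a choice in which every block has $\lfloor m/K\rfloor$ or $\lceil m/K\rceil$ rows.
Let $K_{\max}$ be the largest such $K\ge2$, and put $K_{\max}=1$ if there is none.
\end{definition}

Up to rounding, this is the exactly balanced case of \cite{Nozaki16}.
For $K\ge2$ and $p=K^{1-\gamma}$, the function $D(r\|p)/r$ has derivative $r^{-2}\ln\frac{1-p}{1-r}$, so it increases from $0$ to $(\gamma-1)\ln K$ on $[p,1]$.
Hence there is a unique $\delta_K\in(\gamma,\gamma K^{\gamma-1})$ such that
\begin{equation}
 \frac{\delta_K}{\gamma}\,D\Bigl(\frac{\gamma}{\delta_K}\Big\|K^{1-\gamma}\Bigr)=\ln K. \label{eq:deltaK}
\end{equation}
The inequality $\delta\ge\delta_2$ is the condition $1-\gamma/\delta\ge\beta^*(0)$ tabulated in \cite{Nozaki16}.
Put
\begin{equation*}
 \psi(x):=\ln(Kx)+1-x,\qquad x_K:=\delta_K/(\gamma K^{\gamma-1}).
\end{equation*}
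From \eqref{eq:ber} we get $0\le\psi(x_K)\le\gamma/\delta_K$, and from $D(r\|p)\le r\ln(r/p)$ we get $Kx_K\le1$.
Therefore
\begin{equation}
 \gamma K^{\gamma-2}/e\le\delta_K\le\gamma K^{\gamma-2},\qquad
 \delta_K=\gamma K^{\gamma-2}e^{-1+O(1/K)}. \label{eq:size}
\end{equation}

\begin{theorem} \label{the:main}
There is an absolute constant $C$ such that the following holds for all $\gamma\ge3$ (odd if $q=2$), all $K\ge2$ and $\mat H\in\ens(n,\gamma,\delta)$.
\begin{itemize}
\item[(i)] If $\delta<\delta_K$, then w.h.p.\ the code is not $K$ parallel encodable.
\item[(ii)] If $\delta\ge(1+Ce^{-\gamma/4})\delta_K$, then w.h.p.\ the code is $K$ parallel encodable.
\end{itemize}
\end{theorem}

\subsection{Necessary Conditions}
Part (i) is the argument of \cite{Nozaki16} for general $K$.

\begin{IEEEproof}[Proof of Theorem \ref{the:main}(i)]
Encodability gives a balanced partition in which at least $m$ nets lie inside parts.
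Fix one of the at most $K^m$ balanced partitions, and color each net socket by the part to which it is matched.
These colors are distributed as independent colors, with probabilities proportional to the part sizes, conditioned on an event of probability at least $(\xi+1)^{-K}$.
By the Chernoff bound, at least $m$ nets are monochromatic with probability at most $\exp\{-nD(\gamma/\delta\|K^{1-\gamma})+o(n)\}$.
For $\delta<\delta_K$ this is $o(K^{-m})$.
\end{IEEEproof}

The next bound allows blocks of any number and any sizes.
For $j=1,2$, define $c_j$ and $\kappa_j$ by
\begin{equation}
 e^{-c_j}:=\Bigl(\frac\gamma e\Bigr)^{\gamma}\min_{z>0}z^{-\gamma}\sum_{i\ge j}\frac{z^i}{i!},\qquad
 \kappa_j:=\Bigl(\frac{e^{1-c_j}}{\gamma}\Bigr)^{1/(\gamma-2)}. \label{eq:cj}
\end{equation}

\begin{proposition} \label{prop:large}
W.h.p., every block-diagonalization has a block with more than $\alpha m$ rows, where $1/\alpha=(e\delta/\gamma)^{1/(\gamma-2)}$.
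For fixed $\gamma$ and $\varepsilon>0$ and sufficiently large $\delta$, the same holds with $1/\alpha=(\kappa_1+\varepsilon)\delta^{1/(\gamma-2)}$.
\end{proposition}
\begin{IEEEproof}
Suppose that all blocks have at most $\alpha m$ rows.
By merging pairs of blocks with at most $\alpha m/2$ rows, we may assume that there are at most $2/\alpha+1$ blocks.
Thus there are polynomially many size vectors $\bs m=(m_a)$.
For each of them, the vertices and nets of the blocks can be chosen in $\binom nm\binom{m}{\bs m}^2$ ways.
The chosen nets use at least one socket of every vertex, so for any $u>0$ there are at most $\{(1+u)^\delta-1\}^mu^{-\gamma m}$ choices for the vertex sockets that they use.
The matching respects these choices with probability $\binom{\delta m}{\gamma m}^{-1}\binom{\gamma m}{\gamma\bs m}^{-1}$.
Since the entropy of $\bs m/m$ is at least $-\ln\alpha$, the total probability is at most $e^{mE+o(m)}$, where
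\begin{equation*}
 E=(\gamma-2)\ln\alpha+\Bigl(\frac\delta\gamma-\delta\Bigr)H_2\Bigl(\frac\gamma\delta\Bigr)+\ln\frac{(1+u)^\delta-1}{u^\gamma}.
\end{equation*}
The choice $u=\gamma/(\delta-\gamma)$ gives $E<(\gamma-2)\ln\alpha+\ln(e\delta/\gamma)$.
The choice $u=z/\delta$, where $z$ attains the minimum for $c_1$, gives $E=(\gamma-2)\ln\alpha+\ln(e\delta/\gamma)-c_1+o(1)$ as $\delta\to\infty$.
In both cases $E<0$ for the stated $\alpha$.
\end{IEEEproof}

\subsection{Sufficient Conditions}
\begin{proposition} \label{prop:suff}
The code is $K$ parallel encodable w.h.p.\ in each of the following cases.
\begin{itemize}
\item[(A)] $\gamma$ exceeds an absolute constant, $K\ge2$, and $\delta\ge(1+e^{-\gamma/4})\delta_K$.
\item[(B)] $\gamma\ge3$ and $\varepsilon>0$ are fixed, $K$ is sufficiently large, and $\delta\ge e^{c_2-1+\varepsilon}\gamma K^{\gamma-2}$.
\item[(C)] $\gamma\ge3$ and $K\ge2$ are fixed, and $\delta$ is sufficiently large.
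\end{itemize}
\end{proposition}

Proposition \ref{prop:suff} implies Theorem \ref{the:main}(ii).
Indeed, (A) leaves finitely many $\gamma$.
For each of them, (B) with $\varepsilon=1$ and \eqref{eq:size} cover $\delta\ge e^{c_2+1}\delta_K$ for all but finitely many $K$.
Case (C) covers the remaining pairs $(\gamma,K)$ if $C$ is large enough.

From here until the end of Section \ref{ssec:ssc}, we assume one of (A), (B) and (C).
The {\it large parameter} is $\gamma$, $K$ and $\delta$, respectively.

\section{Marked Partitions \label{sec:mark}}
This section defines the partitions that we count, and proves two entropy inequalities at a vertex.
Set
\begin{equation*}
 \eta:=\delta^{-3},\quad d:=(1+\eta)\gamma,\quad r:=\frac d\delta,\quad p:=\min\{r,K^{1-\gamma}\},\quad \theta:=\frac{r-p}{1-p}\in[0,r].
\end{equation*}
In all three cases $\delta\ge\gamma K^{\gamma-2}/e\ge K$.
Hence
\begin{equation}
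 rK^{\gamma-2}\le3,\qquad \eta K\ln(3K)=O(r), \label{eq:small}
\end{equation}
and $\gamma^2r$ tends to zero as the large parameter grows.

\subsection{Patterns and Markings}
A {\it letter} is a pair $(a,f)$ of a {\it color} $a\in\Int{1,K}$ and a {\it flag} $f\in\{0,1\}$.
The color indicates a part, and the flag $1$ indicates a net that is offered to a block.
Let $\mu$ be the Bernoulli distribution with $\mu_1=r$, and let $\mu_E(a,f):=\mu_f/K$.

Let $\nu$ be the distribution of $\delta$ independent Bernoulli$(r')$ variables $\bs f$ conditioned on the weight $|\bs f|$ being at least two.
Here $r'<r$ is chosen so that $\expect_\nu|\bs f|=d$.
Put $\chi_1:=1$ and $\chi_0:=-p/(1-p)$, so that $\expect_\mu\chi=\theta$.
For $\bs a\in\Int{1,K}^\gamma$, put $U(\bs a):=K^{\gamma-1}\mathbb I[a_1=\dots=a_\gamma]-1$.
Define the distributions
\begin{equation*}
 \mu_V(a,\bs f):=\nu(\bs f)/K,\qquad
 \mu_N(\bs a,f):=K^{-\gamma}\mu_f\{1+\chi_fU(\bs a)\}.
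\end{equation*}
The elements of their supports are {\it vertex patterns} and {\it net patterns}.
They give the $i$-th socket the letter $(a,f_i)$ and $(a_i,f)$, respectively, and this letter has distribution $\mu_E$ on both sides.
A net pattern with flag $1$ is monochromatic.

For each $n$, we prescribe the number of nodes with each pattern.
We require that these numbers are $m\mu_V+O(1)$ and $n\mu_N+O(1)$ as $n\to\infty$, that each color has $\lfloor m/K\rfloor$ or $\lceil m/K\rceil$ vertices, and that each letter occurs equally often on the two sides.
To obtain such numbers, first round.
Then change boundedly many flags at vertices so that the letters $(a,1)$ agree.
Finally, recolor boundedly many sockets of unflagged nets, keeping these nets non-monochromatic, so that the letters $(a,0)$ agree.

\begin{definition}[Marking]
A {\it marking} of a Tanner graph assigns letters to its edges so that each pattern occurs the prescribed number of times.
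Its $a$-th {\it block} consists of the vertices and the flagged nets of color $a$.
We denote the number of markings by $Z$.
\end{definition}

If all blocks of some marking have full row rank, then the code is $K$ parallel encodable.

\subsection{Entropy Inequalities at a Vertex}
Since $r'<r$, there are constants $c,c'>0$ such that
\begin{equation}
 \ln\frac{\nu(\bs f)}{\mu^{\otimes\delta}(\bs f)}=c+c'\Bigl(1-\frac{|\bs f|}{d}\Bigr)\qquad(|\bs f|\ge2), \label{eq:tilt}
\end{equation}
where $c=D(\nu\|\mu^{\otimes\delta})$.

\begin{lemma} \label{lem:nu}
For convex $F$, we have $\expect_\nu F(|\bs f|)\le\expect_{\mu^{\otimes\delta}}F(|\bs f|)$.
Moreover, $c+c'=O(\gamma^2e^{-\gamma})$ with an absolute constant, and $c\to c_2$ as $\delta\to\infty$ for fixed $\gamma$.
\end{lemma}
\begin{IEEEproof}
The two weight distributions have the same mass and mean.
By \eqref{eq:tilt}, their difference has the sign sequence $-,+,-$.
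Subtracting from $F$ its chord between the two sign changes gives the first claim; this is the classical cut criterion for the convex order.

Let $\epsilon'$ be the probability of weight at most one before conditioning.
Conditioning on the positions of the first two ones shows $d\le2+\delta r'$.
Hence $v:=(\delta-1)r'\ge\gamma-5/2$, and $\epsilon'\le(1+v)e^{-v}\le\min\{0.91,O(\gamma e^{-\gamma})\}$.
Since $\delta r'\ge(1-\epsilon')d$, we get
\begin{equation*}
 c+c'=-\ln(1-\epsilon')+\delta\ln\frac{1-r'}{1-r}\le-\ln(1-\epsilon')+2d\epsilon'=O(\gamma^2e^{-\gamma}).
\end{equation*}
As $\delta\to\infty$, the number $\delta r'$ tends to the value $z$ for which a Poisson$(z)$ variable conditioned to be at least two has mean $\gamma$.
This $z$ attains the minimum for $c_2$ in \eqref{eq:cj}, and $c\to\gamma\ln(z/\gamma)+\gamma-\ln(e^z-1-z)=c_2$.
\end{IEEEproof}

\begin{lemma} \label{lem:loss}
Let $R$ be a distribution of $(\bs f,\bs g)\in\{0,1\}^\delta\times\{0,1\}^\delta$ under which every $(f_i,g_i)$ has the same distribution $P$.
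Then $\ell:=\delta D(P\|\mu^{\otimes2})-D(R\|\nu^{\otimes2})$ satisfies
\begin{equation}
 \ell\le c+c'(1-P_{11}/r),\qquad \ell\le\frac{\delta}{2\gamma}D(P\|\mu^{\otimes2}). \label{eq:loss}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use the chain rule
\begin{equation}
 D(R\|\nu^{\otimes2})=D(R_{\bs f}\|\nu)+\expect D(R_{\bs g|\bs f}\|\nu). \label{eq:chain}
\end{equation}
Lemma \ref{lem:nu} gives $\expect_\nu z^{|\bs f|}\le(1-r+rz)^\delta$.
By \eqref{eq:dv} with the best $z$, the first term of \eqref{eq:chain} is at least $\delta D(P_f\|\mu)$.
By \eqref{eq:tilt}, subadditivity of entropy and convexity, the second term is at least $\delta\,\expect D(P_{g|f}\|\mu)-c-c'(1-P(g=1)/r)$.
This proves the first inequality.

For the second, let $R'$ be any distribution on $\{0,1\}^\delta$, let $x_i$ be its coordinate means, and let $S:=\sum_iD(x_i\|r)$.
We claim that
\begin{equation}
 D(R'\|\nu)\ge\Bigl(1-\frac1{2\gamma}\Bigr)S. \label{eq:sub}
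\end{equation}
By \eqref{eq:tilt}, $D(R'\|\nu)\ge S-c-c'$, so we may assume $S<2\gamma(c+c')=O(1/\gamma)$.
Then every $x_i$ is below $1/(8\gamma)$.
Otherwise $S\ge\frac1{8\gamma}\ln\frac1{8e\gamma r}$, which is impossible because $\gamma r$ is small.
Maclaurin's inequality and Lemma \ref{lem:nu} give, for $z_i\ge0$ with average $\bar z$,
\begin{equation*}
 \expect_\nu\prod_iz_i^{f_i}\le\expect_\nu\bar z^{|\bs f|}\le\exp\Bigl\{r\sum_i(z_i-1)\Bigr\}.
\end{equation*}
Taking $z_i=x_i/r$ in \eqref{eq:dv} and using \eqref{eq:ber}, we obtain
\begin{equation*}
 D(R'\|\nu)\ge\sum_i\Bigl(x_i\ln\frac{x_i}r-x_i+r\Bigr)\ge S-\sum_i\frac{(x_i-r)^2}{1-r}\ge S-\frac{S}{4\gamma(1-r)}.
\end{equation*}
This proves \eqref{eq:sub}.
Applying it to both terms of \eqref{eq:chain} and using convexity gives the second inequality.
\end{IEEEproof}

\section{Rank of Diagonal Blocks \label{sec:rank}}
This section studies a uniformly random pair of a Tanner graph and a marking, which we call the {\it planted model}.
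Given the patterns, its matching is uniform among those that preserve letters.
Hence each block is a configuration model with $N=m/K+O(1)$ vertices and $M=(1+\eta)N+O(1)$ nets of degree $\gamma$.
Its vertex degrees have the limiting generating function $L(x):=\expect_\nu x^{|\bs f|}=\sum_{i\ge2}L_ix^i$.

\subsection{Nullity of a Thinned Block}
For $j\in\{0,1\}$, the {\it $(h,j)$-thinning} selects each net independently with probability $h$, and keeps only $j$ randomly chosen edges of every selected net.

\begin{lemma} \label{lem:thin}
We have $\omega:=2(\gamma-1)L_2/d<1$.
The nullity of the $(h,j)$-thinned block divided by $N$ converges in probability to a number $\phi_j(h)$ such that
\begin{equation*}
 \phi_j(0)=0,\qquad \lim_{h\to0}\frac{\phi_0(h)}h=0,\qquad \lim_{h\to0}\lim_{\delta\to\infty}\frac{\phi_1(h)}h=0,
\end{equation*}
where $\gamma$ is fixed in the last limit.
\end{lemma}
\begin{IEEEproof}
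Given its degrees, the thinned block is a configuration model.
Its generating functions are $B(z)=hz^j+(1-h)z^\gamma$ and $A(x)=L(1-(1-x)B'(1)/\gamma)$.
By Lemma \ref{lem:formula}, $\phi_j(h)=\max_z\Phi_{h,j}(z)$, where
\begin{equation*}
 \Phi_{h,j}(z):=L\Bigl(1-\frac{jh}\gamma-(1-h)z^{\gamma-1}\Bigr)-(1-h)\frac d\gamma J(z),\qquad J(z):=1-\gamma z^{\gamma-1}+(\gamma-1)z^\gamma.
\end{equation*}
The function $\Phi:=\Phi_{0,j}$ satisfies $\Phi(0)=-\eta$, $\Phi(1)=0$ and $\Phi'(z)=d(\gamma-1)z^{\gamma-2}\varphi(z)$, where
\begin{equation*}
 \varphi(z):=1-z-L'(1-z^{\gamma-1})/d,\qquad \varphi(0)=\varphi(1)=0.
\end{equation*}
Since $L''(x)$ is proportional to $(1-r'+r'x)^{\delta-2}$, the function $1+\varphi'(z)=(\gamma-1)z^{\gamma-2}L''(1-z^{\gamma-1})/d$ is strictly log-concave and vanishes at $0$.
Thus $\{\varphi'\ge0\}$ is an interval that does not contain $0$.
Since $\Phi(1)\ge\Phi(0)$, the function $\varphi$ takes a positive value, and therefore this interval ends before $1$.
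It follows that $\varphi'(1)=\omega-1<0$, and that $\varphi$ is first negative and then positive.
Hence $\Phi<0$ on $(0,1)$.

The same argument applies to the limit $\delta\to\infty$.
There $\eta=0$, the function $L''$ is an exponential, and $\Phi_{h,j}$ converges uniformly.
So the maximum of $\Phi$ is $0$.
It is attained only at $z=1$ for finite $\delta$, and only at $z\in\{0,1\}$ in the limit.

The right derivative of $\max_z\Phi_{h,j}(z)$ at $h=0$ is the largest value over these maximizers of
\begin{equation*}
 \partial_h\Phi_{h,j}(z)\big|_{h=0}=(z^{\gamma-1}-j/\gamma)L'(1-z^{\gamma-1})+(d/\gamma)J(z).
\end{equation*}
This expression vanishes at $z=1$, and for $j=1$ it also vanishes at $z=0$.
\end{IEEEproof}

\subsection{Full Rank}
A cycle in the Tanner graph of a block is {\it weak} if all of its vertices have degree two in the block.

\begin{lemma} \label{lem:full}
Consider the event that a block has no weak cycle of length at most $2k_0$, but has either dependent rows or a weak cycle of length at most $\ln N$.
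Its probability tends to zero as $N\to\infty$ and then $k_0\to\infty$.
\end{lemma}
\begin{IEEEproof}
Call a non-empty vertex set {\it stopping} if no net has exactly one edge to it.
The support of a non-zero kernel vector is stopping, and so is the vertex set of a weak cycle.
We first count small stopping sets, in the manner of \cite{OVZ}.
If the vertex degrees are $d_v$, the expected number of stopping sets with $i$ sockets is at most
\begin{equation*}
 \binom{\gamma M}{i}^{-1}(xy)^{-i}\,\{(1+y)^\gamma-\gamma y\}^M\prod_v(1+x^{d_v})
\end{equation*}
for any $x,y>0$.
Take $x^2=i/(2NL_2)$ and $y^2=i/(M\gamma(\gamma-1))$.
Each of the last two factors is then at most $\exp\{i/2+O(i\sqrt{i/N})\}$.
By Stirling's formula, the whole bound is at most $3\sqrt i\,\{\sqrt\omega+O(\sqrt{i/N})\}^i$.
Since $\omega<1$, there is $\zeta>0$ such that the sum over $2k_0<i\le\zeta N$ vanishes as $k_0\to\infty$.

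The edges at a stopping set form a subgraph of minimum degree at least two.
W.h.p.\ no subgraph with at most $2k_0$ edges has more edges than nodes.
Hence a stopping set with $i\le2k_0$ is a union of weak cycles of length at most $2k_0$.

It remains to exclude {\it heavy} kernel vectors, whose supports have more than $\zeta N$ sockets.
Let $u_i$ be the expected nullity after deleting $i$ random nets.
The rank is submodular, so $u_i$ is convex in $i$, and $u_2-u_0\le2u_i/i$ for $i\ge2$.
Taking $i=\lfloor hM\rfloor$ and then $h\to0$, Lemma \ref{lem:thin} shows that $u_2-u_0\to0$.
Thus, w.h.p., deleting two random nets does not change the kernel.

Now choose two distinct random nets and a random socket in each.
Exchange the partners of these sockets and redraw the two coefficients.
This operation preserves the joint distribution of the block and the two nets.
Therefore, w.h.p., the old and the new kernels both equal the kernel of the block without these nets.

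On the other hand, suppose that the old block has a heavy kernel vector, and fix one before choosing the sockets.
The second socket is attached to its support with probability at least $\zeta/d-o(1)$.
If $q>2$, the first net then receives a fresh coefficient on the support, and its equation fails with probability at least $1/2$.
If $q=2$, every net has a socket outside the support, because $\gamma$ is odd.
The first socket is of this kind with probability at least $1/\gamma$, and then the exchange violates the equation of the first net.
In both cases the kernel changes with conditional probability bounded away from zero.
Hence w.h.p.\ there is no heavy kernel vector.
\end{IEEEproof}

\subsection{Number of Nets inside a Vertex Set}
Let $\ins(S)$ be the number of nets of the block that lie inside $S$.
The rows outside $S$ are supported on $M-\ins(S)$ columns, so
\begin{equation}
 \ins(S)\le|S|+(M-N)+\text{nullity}. \label{eq:hall}
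\end{equation}
Case (B) needs a strict form of this inequality.

\begin{lemma} \label{lem:strict}
Fix $\gamma$ and $\tau_0\in(0,1/2)$.
There is $\beta\in(0,1/2)$ such that, for all sufficiently large $\delta$, w.h.p.
\begin{equation}
 \ins(S)\le|S|-\beta N\quad\text{whenever}\quad\tau_0\le|S|/N\le1-\tau_0. \label{eq:strict}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $t=|S|/N$ lie in this range.
Take a small $\beta_1>0$ and assume $\eta\le\beta_1/2$.
Suppose that $|\ins(S)-|S||\le\beta_1N$ and that at most $\beta_1N$ nets are cut by $S$.
The net sockets matched to $S$ then consist of $\ins(S)$ whole nets and at most $\gamma\beta_1N$ further sockets.
There are at most $e^{N(2H_2(t)+\epsilon_1)}$ choices for $S$ and these sockets, and each choice is realized with probability at most $e^{-N(\gamma H_2(t)-\epsilon_1)}$.
Here $\epsilon_1\to0$ as $\beta_1\to0$, uniformly in $\delta$.
Since $\gamma\ge3$, we can fix $\beta_1$ so that w.h.p.\ no such $S$ exists.

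By Lemma \ref{lem:thin}, we can fix $h>0$ so that $\phi_1(h)\le\beta:=h\beta_1/(8\gamma)$ and $\eta\le\beta$ for all large $\delta$.
Suppose that some $S$ violates \eqref{eq:strict}, and fix one.
By \eqref{eq:hall} and $\phi_1(0)=0$, we may assume $|\ins(S)-|S||\le\beta_1N$, and hence that more than $\beta_1N$ nets are cut by $S$.
The $(h,1)$-thinning moves each cut net inside $S$ independently with probability at least $h/\gamma$.
So w.h.p.\ it increases $\ins(S)$ by at least $4\beta N$.
By \eqref{eq:hall}, the thinned block then has nullity at least $2\beta N-O(1)$.
This event has vanishing probability, since $\phi_1(h)\le\beta$.
\end{IEEEproof}

\begin{definition}[Good marking]
A marking is {\it good} if every block has full row rank and no weak cycle of length at most $\ln N$.
In case (B) we also require \eqref{eq:strict} in every block, with the constant $\tau_0=\tau_0(\varepsilon)$ chosen in Section \ref{ssec:rows}.
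We denote the number of good markings by $Y$.
\end{definition}

\section{Growth Rate for Pairs of Markings \label{sec:growth}}
This section shows that only nearly independent pairs contribute to $\expect[Y^2]$.

Two markings of one graph have joint empirical distributions $P_V$ of vertex patterns, $P_N$ of net patterns, and $P$ of letters.
Both $P_V$ and $P_N$ induce $P$ at a uniformly random socket.
In terms of multinomial coefficients, the expected number of pairs of this type is
\begin{equation}
 \binom{m}{mP_V}\binom{n}{nP_N}\binom{\xi}{\xi P}^{-1}=(\expect Z)^2e^{-m\Psi+o(m)}, \label{eq:pairs}
\end{equation}
uniformly in the type, where
\begin{equation*}
 \Psi:=D(P_V\|\mu_V^{\otimes2})+\frac\delta\gamma D(P_N\|\mu_N^{\otimes2})-\delta D(P\|\mu_E^{\otimes2}).
\end{equation*}

A {\it cell} is a pair of colors $(a,b)$.
Let $\rho_{ab}$ be its probability under $P$, and let $P^{ab}$ be the conditional distribution of the two flags.
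We attach to the cell the numbers
\begin{equation*}
 t:=K\rho_{ab},\qquad w:=Kt,\qquad y:=w^{\gamma-1},\qquad s:=P^{ab}_{11}/r.
\end{equation*}

\begin{definition}[Admissible type]
A pair $(P_V,P_N)$ that induces a common $P$ is {\it admissible} if both marginals of $P_V$ are $\mu_V$, both marginals of $P_N$ are $\mu_N$, and $s\le1+\eta K$ in every cell with $w>1$.
In case (B) we also require $s\le1-\beta$ in every cell with $\tau_0<t<1-\tau_0$.
\end{definition}

Every limit point of types of pairs of good markings is admissible.
To see this, let $S$ be the set of vertices in the cell $(a,b)$, so that $|S|=tN+O(1)$.
Exactly $ds|S|$ edges at $S$ are flagged in both markings.
They form $(1+\eta)s|S|$ nets, which lie inside $S$ and belong to the $a$-th block of the first marking.
The conditions now follow from \eqref{eq:hall} with nullity zero, and from \eqref{eq:strict}.

\begin{proposition} \label{prop:growth}
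Every admissible type satisfies $\Psi\ge0$, with equality only for the product type $(\mu_V^{\otimes2},\mu_N^{\otimes2})$.
\end{proposition}

The rest of this section proves Proposition \ref{prop:growth}.
In this proof the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to the large parameter.

\subsection{Decomposition into Cells}
Averaging $P_V$ and $P_N$ over permutations of the sockets preserves $P$ and does not increase $\Psi$.
After this averaging, every socket has distribution $P$.
Put $I:=\sum_{a,b}\rho_{ab}\ln w_{ab}$.
The chain rule gives
\begin{equation}
 D(P_V\|\mu_V^{\otimes2})-\delta D(P\|\mu_E^{\otimes2})=(1-\delta)I-\sum_{a,b}\rho_{ab}\ell_{ab}, \label{eq:vside}
\end{equation}
where $\ell_{ab}$ is the quantity of Lemma \ref{lem:loss} for the flags of a vertex in the cell.

On the net side, consider the measure
\begin{equation*}
 R_N:=\mu_N(\bs a,f)\mu_N(\bs b,g)\prod_iw_{a_ib_i}
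 =\mu_f\mu_g\{1+\chi_fU(\bs a)\}\{1+\chi_gU(\bs b)\}\prod_i\rho_{a_ib_i}.
\end{equation*}
Under $\rho^{\otimes\gamma}$ conditioned on $(a_1,b_1)=(a,b)$, both $U(\bs a)$ and $U(\bs b)$ have mean zero, and their product has mean $y-1$.
Hence the marginal of $R_N$ at the first socket is $\rho_{ab}Q^{ab}_{fg}$, where
\begin{equation*}
 Q^{ab}_{fg}:=\mu_f\mu_g\{1+(y-1)\chi_f\chi_g\}.
\end{equation*}
The log-sum inequality yields
\begin{equation*}
 D(P_N\|\mu_N^{\otimes2})=\gamma I+D(P_N\|R_N)\ge\gamma I+\sum_{a,b}\rho_{ab}D(P^{ab}\|Q^{ab}).
\end{equation*}
Together with \eqref{eq:vside}, this gives
\begin{equation}
 \Psi\ge\frac1K\sum_a\sum_bt_{ab}G_{ab},\qquad G_{ab}:=\ln w_{ab}+\frac\delta\gamma D(P^{ab}\|Q^{ab})-\ell_{ab}, \label{eq:cells}
\end{equation}
where empty cells contribute zero.
The matrix $(t_{ab})$ is doubly stochastic.
We show that every {\it row sum} $\sum_bt_{ab}G_{ab}$ is non-negative, and that it vanishes only if $w=1$ and $P^{ab}=\mu^{\otimes2}$ throughout the row.
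This suffices, because if $P=\mu_E^{\otimes2}$, then the original $\Psi$ is a sum of two divergences.

\subsection{Three Bounds for a Cell}
We drop the indices $a,b$ from $G$ and $Q$.
Put $\alpha:=\delta\theta^2/\gamma\le2r$ and $A:=1-(\gamma-1)\alpha\in(0,1]$.
Call a cell {\it light} if
\begin{equation*}
 wG\ge A(w-1),
\end{equation*}
with strict inequality unless $w=1$ and $P^{ab}=\mu^{\otimes2}$.
Since $\sum_b(w_{ab}-1)=0$, a row of light cells has the required property.
Empty cells are light, and so are cells with $w>1$ and $G>1-1/w$.

\subsubsection{Small Cells}
By the second inequality of \eqref{eq:loss} and by \eqref{eq:dv},
\begin{equation*}
 G-\ln w\ge\frac{\delta}{2\gamma}D\bigl(P^{ab}\big\|Q^2/\mu^{\otimes2}\bigr)\ge-\frac\delta{2\gamma}\ln\bigl\{1+2(y-1)\theta^2+(y-1)^2(\expect_\mu\chi^2)^2\bigr\}.
\end{equation*}
The first of these inequalities shows that cells with $w=1$ are light.
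Since $\expect_\mu\chi^2\le2r$, we also get
\begin{equation}
 G\ge\ln w-\alpha(y-1)-4r(y-1)^2. \label{eq:b1}
\end{equation}
Let $W\ge1$ and $w\le W$.
By Taylor's theorem,
\begin{align*}
 wG-A(w-1)&\ge(w\ln w-w+1)-\alpha\{w^\gamma-1-\gamma(w-1)\}-4rw(y-1)^2\\
 &\ge\Bigl(\frac1{2W}-5r\gamma^2W^{2\gamma-3}\Bigr)(w-1)^2.
\end{align*}
Therefore
\begin{equation}
 \text{all cells with $w\le W$ are light if } 10r\gamma^2W^{2\gamma-2}<1. \label{eq:W}
\end{equation}

\subsubsection{Medium Cells}
Let $w>1$.
Each flag has mean $r$ given its own color, so it has mean at most $r/t$ under $P^{ab}$.
For $z_1,z_2\in(0,1]$, inequality \eqref{eq:dv} with $F=z_1^{f+g}z_2^{fg}$ gives
\begin{equation}
 \frac1rD(P^{ab}\|Q)\ge\frac2t\ln z_1+s\ln z_2-\frac1r\bigl(Q_{00}+2z_1Q_{10}+z_1^2z_2Q_{11}-1\bigr). \label{eq:dual}
\end{equation}
Recall that $\delta/\gamma=(1+\eta)/r$.
The errors caused by $\eta$ are controlled by \eqref{eq:small}.

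The total mass of $Q$ is $1+(y-1)\theta^2$ and $Q_{11}=r^2y$, so $Q_{00}+2Q_{10}\le1$.
Moreover, $ry\le3wt^{\gamma-2}$ by \eqref{eq:small}.
Take $z_1=1$ and $z_2=v/w$ with $1\le v\le w$.
With the first inequality of \eqref{eq:loss}, we obtain
\begin{equation}
 G\ge\ln v+(1-s)\ln\frac wv-3vt^{\gamma-2}-c-c'-O(vr). \label{eq:b2}
\end{equation}
By admissibility, the second term is at least $-O(r)$.
This is where the rank condition removes a loss of order $\ln K$.

\subsubsection{Large Cells}
Let $\tau:=1-t<1/2$ and $x:=p/r\in[1/(3K),1]$.
Put $u:=t^{\gamma-1}$, $z_1:=\max\{\sqrt x,1/4\}$ and $z_2:=x/z_1^2$.
We claim that
\begin{equation}
 G\ge\psi(x)+(1-u)(1+x-2z_1)+(1-s)\Bigl(\ln\frac1{z_2}-c'\Bigr)-c-O(\tau+r). \label{eq:b3}
\end{equation}
If $x=1$, then $Q$ is a distribution and $z_1=z_2=1$, so \eqref{eq:b3} follows from $D(P^{ab}\|Q)\ge0$ and \eqref{eq:loss}.
Otherwise $py=u$, and
\begin{equation*}
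 Q_{00}\le(1-r)^2+rxu,\qquad Q_{10}\le r(1-u),\qquad z_1^2z_2Q_{11}=ru.
\end{equation*}
The right hand side of \eqref{eq:dual} is then at least
\begin{equation*}
 \ln x+1-x+(1-u)(1+x-2z_1)+(1-s)\ln\frac1{z_2}+\frac{2\tau}t\ln z_1-r.
\end{equation*}
Since $\ln w=\ln K-O(\tau)$, the claim follows from \eqref{eq:loss}.

The second term of \eqref{eq:b3} is non-negative.
By admissibility, the third term is at least $-c'-O(r)$, and it is at least $-O(r)$ if $z_2\le e^{-c'}$.

Suppose that all other cells in the row of this large cell are light.
Those with $w\ge1$ have $G\ge0$, and those with $w<1$ have $G\ge\ln w-4r$ by \eqref{eq:b1}.
So each of them has $G\ge-\ln(1+1/w)-4r$.
Their values of $t$ add up to $\tau$, and their values of $t/w$ add up to at most one.
By Jensen's inequality,
\begin{equation}
 \text{row sum}\ge(1-\tau)G-\tau\ln(1+1/\tau)-4r, \label{eq:row}
\end{equation}
where $G$ belongs to the large cell.

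\subsection{Row Sums \label{ssec:rows}}
\subsubsection{Case (A)}
Since $r=O(2^{-\gamma})$, statement \eqref{eq:W} applies with $W=5/4$.
Suppose that $w>5/4$ and $t\le1-\gamma^{-1/2}$.
Then \eqref{eq:b2} with $v=\min\{w,3\}$ gives $G\ge\ln v-o(1)$.
As $\ln v-1+1/w\ge0.02$, the cell is light.

It remains to treat a row that contains a cell with $\tau<\gamma^{-1/2}$.
The other cells of this row are light.
If $x\ge0.24$, then $\psi(x)\ge\ln0.48+0.76>0.02$, and the row sum is positive by \eqref{eq:b3} and \eqref{eq:row}.

Let $x<0.24$.
Then $x/x_K\ge(1+e^{-\gamma/4})/(1+\eta)$.
Since $\psi(x_K)\ge0$ and $d\psi/d\ln x\ge0.76$ in this range, we have $\psi(x)\ge e^{-\gamma/4}/2$.
Also $1+x-2z_1\ge0.26$.
By \eqref{eq:b3}, \eqref{eq:row} and Lemma \ref{lem:nu}, there is an absolute constant $C'$ such that the row sum is at least
\begin{equation*}
 \frac{e^{-\gamma/4}}4+\Bigl[0.26(1-\tau)\bigl(1-e^{-(\gamma-1)\tau}\bigr)-\tau\ln\frac{C'}\tau\Bigr]-O(2^{-\gamma}).
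\end{equation*}
If $\gamma\tau\ge0.01$, the first term in the bracket is bounded away from zero and the second is $o(1)$.
If $\gamma\tau<0.01$, the bracket is at least $0.255\gamma\tau-\tau\ln(C'/\tau)\ge-C'e^{-0.255\gamma}$.
In both cases the row sum is positive for large $\gamma$.

\subsubsection{Case (B)}
By Lemma \ref{lem:nu}, there is an absolute constant $W$ with $\ln W\ge c+c'+3$.
Take $\tau_0\le1/(3W)$, small in terms of $\varepsilon$.
Then take $\beta$ from Lemma \ref{lem:strict}, and finally let $K$ be large.

Cells with $w\le W$ are light by \eqref{eq:W}.
If $w>W$ and $t\le\tau_0$, then \eqref{eq:b2} with $v=W$ gives $G\ge2-o(1)$.
If $\tau_0<t<1-\tau_0$, then \eqref{eq:b2} with $v=1$ gives $G\ge\beta\ln(\tau_0K)-O(1)$.
So all of these cells are light.

Consider a cell with $\tau\le\tau_0$.
If $x\ge K^{-1/2}$, then $\psi(x)\ge\frac12\ln K$.
Otherwise $z_2=o(1)$, and the assumption on $\delta$ gives $\psi(x)\ge c_2+\varepsilon-o(1)$.
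Since $c=c_2+o(1)$, inequality \eqref{eq:b3} yields $G\ge\varepsilon-O(\tau_0)-o(1)$ in both cases.
By \eqref{eq:row}, the row sum is positive if $\tau_0$ is small enough.

\subsubsection{Case (C)}
Statement \eqref{eq:W} applies with $W=K$, so every cell is light.
This completes the proof of Proposition \ref{prop:growth}.

\section{Typical Parallel Degree \label{sec:typ}}
This section proves Proposition \ref{prop:suff} and then evaluates $K_{\max}$.

\subsection{Existence of a Good Marking \label{ssec:ssc}}
Let $T_V$ be the transition matrix from the letter at one socket to the letter at another socket under $\mu_V$.
Define $T_N$ likewise under $\mu_N$.
As operators, we restrict both to the space $\mathcal L$ of mean zero functions in $L^2(\mu_E)$.
Put
\begin{equation*}
 T:=T_VT_N,\quad \sigma_k:=\mathrm{tr}\,T^k,\quad \Delta:=(\gamma-1)(\delta-1),\quad \lambda_k:=\frac{\Delta^k}{2k}.
\end{equation*}

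\begin{lemma} \label{lem:spec}
The operators $\Sigma_V:=\mathrm{Id}+(\delta-1)T_V^{\otimes2}$ and $\Sigma_N:=\mathrm{Id}+(\gamma-1)T_N^{\otimes2}$ are positive definite, and $\Delta T^{\otimes2}$ has spectral radius less than one.
\end{lemma}
\begin{IEEEproof}
Let $\varrho$ be the correlation coefficient of two flags under $\nu$.
Lemma \ref{lem:nu} gives $0<\mathrm{Var}_\nu|\bs f|\le\delta r(1-r)$, so $-r\le-1/(\delta-1)<\varrho\le0$.
Let $F$ be the normalized mean zero function of the flag.
Then $T_VF=\varrho F$ and $T_NF=F$.
For a mean zero function $g$ of the color, the span of $g$ and $gF$ is invariant.
On this span, $T_V=\mathrm{diag}[1,\varrho]$, and $T_N$ is multiplication by $\chi_f$.
Hence the eigenvalues of $T_V$ are $1$ and $\varrho$, and those of $T_N$ are $1$ and $\chi_0$.
As $\gamma p<1$, the first claim follows.

On the above span, $T$ has trace $\theta+\varrho(1+\chi_0-\theta)\in[-r,r]$ and determinant $\varrho\chi_0\in[0,2r^2]$.
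So all eigenvalues of $T$ have modulus at most $2r$, and $4\Delta r^2\le8\gamma^2r<1$.
\end{IEEEproof}

\begin{lemma} \label{lem:center}
The expected number of pairs of markings whose type lies in a sufficiently small fixed neighborhood of the product type is
\begin{equation*}
 (1+o(1))(\expect Z)^2\exp\Bigl(\sum_k\lambda_k\sigma_k^2\Bigr).
\end{equation*}
Types at distance more than $n^{-1/3}$ from the product type contribute a vanishing fraction of this number.
\end{lemma}
\begin{IEEEproof}
We use Laplace summation over a lattice; see \cite{GJR} for this technique.
After division by $(\expect Z)^2$, the left hand side of \eqref{eq:pairs} equals $\pi_V(P_V)\pi_N(P_N)/\pi_E(P)$.
Here $\pi_V$ is the distribution of the joint type of two independent uniform arrangements of the prescribed vertex patterns.
The distributions $\pi_N$ and $\pi_E$ are defined in the same way for net patterns and letters.

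By Stirling's formula, each of these three tables with fixed margins satisfies a local limit theorem.
Its normalized density fluctuation is asymptotically a standard Gaussian vector in the tensor square of the mean zero functions.
Let $P_0$ be the product of the two marginals of $P$, and let $\bs z:=\sqrt\xi\,(P/P_0-1)$.
For $F\in\mathcal L^{\otimes2}$, the sum of $F$ over the sockets of a vertex has variance $\delta\langle F,\Sigma_VF\rangle$ under $\mu_V^{\otimes2}$, and similarly for nets.
Hence $\bs z$ has limiting covariance $\Sigma_V$, $\Sigma_N$ and $\mathrm{Id}$ under $\pi_V$, $\pi_N$ and $\pi_E$, respectively.

Consider the Hessian of $\Psi$ at the product type.
It is positive definite in the directions that fix $P$.
Minimizing over those directions leaves a positive multiple of $\Sigma_V^{-1}+\Sigma_N^{-1}-\mathrm{Id}$.
All nearby types with the same marginals are admissible, since $s$ is close to $r$.
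So this operator is positive semidefinite by Proposition \ref{prop:growth}.
It is also non-singular by Lemma \ref{lem:spec}, because
\begin{equation}
 \Sigma_V(\Sigma_V^{-1}+\Sigma_N^{-1}-\mathrm{Id})\Sigma_N=\mathrm{Id}-\Delta T^{\otimes2}. \label{eq:det}
\end{equation}
Thus the Hessian is positive definite, and it remains so when the marginals move by $O(1/n)$.
Stirling's formula now bounds the terms in a small neighborhood by a Gaussian function on the scale $n^{-1/2}$.
This proves the second claim and allows us to replace the sum by an integral.

It remains to determine the lattice.
Let $\Lambda$ be the lattice of integer tables on pairs of letters with zero margins.
Let $\Lambda_V,\Lambda_N\subseteq\Lambda$ be the images of the corresponding lattices on pairs of patterns.
They have finite index, since $\Sigma_V$ and $\Sigma_N$ are non-singular.
Under $\pi_X$ with $X\in\{V,N\}$, the table $\xi P$ lies in a coset of $\Lambda_X$, and its point probabilities carry the factor $[\Lambda:\Lambda_X]$.

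If two patterns on side $X$ differ only at one socket, where their letters are $i$ and $i'$, then $\Lambda_X$ contains $(\bs e_i-\bs e_{i'})\otimes(\bs e_j-\bs e_{j'})$ for all letters $j,j'$.
Vertex patterns provide $i=(a,0)$, $i'=(a,1)$, and net patterns provide $i=(a,0)$, $i'=(b,0)$.
Hence $\Lambda_V+\Lambda_N=\Lambda$.
The two cosets therefore intersect in a coset of index $[\Lambda:\Lambda_V][\Lambda:\Lambda_N]$, and the index factors cancel.

Writing $g_\Sigma$ for the Gaussian density with covariance $\Sigma$ and using \eqref{eq:det}, we find that the sum converges to
\begin{equation*}
 \int\frac{g_{\Sigma_V}g_{\Sigma_N}}{g_{\mathrm{Id}}}=\det(\mathrm{Id}-\Delta T^{\otimes2})^{-1/2}=\exp\Bigl(\sum_k\lambda_k\sigma_k^2\Bigr).
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:suff}]
Let $X_k$ count the cycles of length $2k$ in the Tanner graph, for $k\ge1$.
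By the usual method of moments, the $X_k$ converge to independent Poisson variables of means $\lambda_k$.
The same method applies in the planted model, with cycles classified by their letters and patterns.
There, the expected number of rooted oriented cycles with letters $i_1,\dots,i_{2k}$ tends to
\begin{equation}
 \Delta^k\prod_{j=1}^kT_V(i_{2j-1},i_{2j})\,T_N(i_{2j},i_{2j+1}),\qquad i_{2k+1}:=i_1. \label{eq:cyc}
\end{equation}
Summing over the letters, all cycles of length $2k$ have mean $\lambda_k(1+\sigma_k)$.
The weak cycles among them have mean $K\omega^k/(2k)=\lambda_k\omega_k$, where $\omega_k:=K(\omega/\Delta)^k$.

By Lemmas \ref{lem:full} and \ref{lem:strict}, the planted marking is good if and only if it has no weak cycle of length at most $2k_0$, up to an event whose limiting probability vanishes as $k_0\to\infty$.
Hence
\begin{equation}
 \expect Y/\expect Z\to\exp\Bigl(-\sum_k\lambda_k\omega_k\Bigr)=(1-\omega)^{K/2}>0. \label{eq:first}
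\end{equation}
The measure weighted by $Y$ is the planted model conditioned on a good marking.
Under it, the $X_k$ therefore converge to independent Poisson variables of means $\lambda_k(1+\epsilon_k)$, where $\epsilon_k:=\sigma_k-\omega_k$.
We have $\epsilon_k>-1$, since unflagged cycles have positive weight in \eqref{eq:cyc}.
Lemma \ref{lem:spec} and $\omega<1$ give $\sum_k\lambda_k\epsilon_k^2<\infty$.

Next consider $\expect[Y^2]$.
There are polynomially many types, and the limit points of the types of good pairs are admissible.
By \eqref{eq:pairs}, Proposition \ref{prop:growth} and compactness, the good pairs outside the neighborhood of Lemma \ref{lem:center} contribute $o((\expect Z)^2)$.

For a type within distance $n^{-1/3}$ of the product type, plant both markings.
The matching is then uniform among those that preserve pairs of letters.
The cycle counts are again asymptotically Poisson, and the transition weights in \eqref{eq:cyc} are products over the two markings.
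So the cycles of length $2k$ that are weak in a specified marking have mean $\lambda_k\omega_k(1+\sigma_k)$, and those that are weak in both have mean $\lambda_k\omega_k^2$.
A good pair has none of these cycles for $k\le k_0$.
Using Lemma \ref{lem:center} and letting $k_0\to\infty$, we get
\begin{equation*}
 \limsup\frac{\expect[Y^2]}{(\expect Z)^2}\le\exp\Bigl(\sum_k\lambda_k\{\sigma_k^2-2\omega_k(1+\sigma_k)+\omega_k^2\}\Bigr).
\end{equation*}
With \eqref{eq:first}, this gives $\limsup\expect[Y^2]/(\expect Y)^2\le\exp(\sum_k\lambda_k\epsilon_k^2)$.
By Lemma \ref{lem:ssc}, a good marking exists w.h.p.
Choosing a basis of columns in each of its blocks gives the required block-diagonalization.
\end{IEEEproof}

\subsection{Maximum Parallel Degree}
\begin{theorem} \label{the:degree}
Fix $\gamma\ge3$ (odd if $q=2$) and $\varepsilon>0$, and define $\kappa_1,\kappa_2$ by \eqref{eq:cj}.
For every sufficiently large $\delta$, w.h.p.
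\begin{equation*}
 (\kappa_2-\varepsilon)\delta^{1/(\gamma-2)}\le K_{\max}\le(\kappa_1+\varepsilon)\delta^{1/(\gamma-2)}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Proposition \ref{prop:large} gives the upper bound.
For the lower bound we may assume $\varepsilon<\kappa_2$.
Then $K=\lceil(\kappa_2-\varepsilon)\delta^{1/(\gamma-2)}\rceil$ satisfies case (B) of Proposition \ref{prop:suff} with a suitable positive constant in place of $\varepsilon$.
\end{IEEEproof}

Table \ref{tab:const} evaluates the two constants for small column weights.

\begin{table}[h]
\begin{center}
\caption{Constants of Theorem \ref{the:degree}, rounded outward \label{tab:const}}
\begin{tabular}{|c||c|c|c|c|} \hline
$\gamma$ & 3 & 4 & 5 & 6 \\ \hline
order of $K_{\max}$ & $\delta$ & $\delta^{1/2}$ & $\delta^{1/3}$ & $\delta^{1/4}$ \\ \hline
$\kappa_2$ & 0.666 & 0.779 & 0.804 & 0.816 \\ \hline
$\kappa_1$ & 0.857 & 0.817 & 0.815 & 0.820 \\ \hline
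\end{tabular}
\end{center}
\end{table}

\begin{remark}
The condition $\delta\ge\delta_K$ alone is not sufficient.
Taking $z=\gamma$ in \eqref{eq:cj} gives $c_1\ge e^{-\gamma}$.
By \eqref{eq:size} and Theorem \ref{the:degree}, for fixed $\gamma$ and large $K$, codes with $\delta_K\le\delta\le(1+e^{-\gamma}/2)\delta_K$ are w.h.p.\ not $K$ parallel encodable.
Thus a correction that is exponentially small in $\gamma$ is unavoidable in Theorem \ref{the:main}(ii).
\end{remark}

For large $\gamma$, Theorem \ref{the:main} identifies the integer $K_{\max}$ itself.
Let $K^*$ be the largest integer $K\ge2$ with $\delta_K\le\delta$, and put $K^*=1$ if there is none.

\begin{corollary} \label{cor:two}
Let $\gamma$ be sufficiently large (odd if $q=2$), and let $X\le e^{\gamma^2/5}$.
For every $\delta$ with $\gamma<\delta\le X$, w.h.p.\ $K_{\max}\in\{K^*-1,K^*\}$.
For all but $O(e^{-\gamma/20}X)$ of these values of $\delta$, w.h.p.\ $K_{\max}=K^*$.
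\end{corollary}
\begin{IEEEproof}
By Proposition \ref{prop:large}, $K_{\max}$ is w.h.p.\ bounded by a constant.
So Theorem \ref{the:main}(i) gives $K_{\max}\le K^*$ w.h.p.

Regard $K\ge2$ as real in \eqref{eq:deltaK}, and write $r=\gamma/\delta_K$ and $\theta=(r-K^{1-\gamma})/(1-K^{1-\gamma})$.
By \eqref{eq:size}, $r/2\le\theta\le1/2$.
Implicit differentiation gives
\begin{equation*}
 \frac{d\ln\delta_K}{d\ln K}=\frac{(\gamma-1)\theta-r}{-\ln(1-\theta)}\ge\frac{\gamma-3}2\ge1.
\end{equation*}
Moreover, $K^*=O(e^{\gamma/5})$ by \eqref{eq:size}.
If $K^*\ge3$, it follows that
\begin{equation*}
 \delta\ge(1+1/K^*)\delta_{K^*-1}\ge(1+Ce^{-\gamma/4})\delta_{K^*-1}.
\end{equation*}
Theorem \ref{the:main}(ii) then gives $K_{\max}\ge K^*-1$ w.h.p., and this bound is trivial for $K^*\le2$.

Finally, $K_{\max}=K^*$ w.h.p.\ unless $\delta$ lies in an interval $[\delta_K,(1+Ce^{-\gamma/4})\delta_K)$ with $\delta_K\le X$.
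There are $O(e^{\gamma/5})$ such intervals.
Since $\delta_K\ge2^{\gamma-2}$, each of them contains $O(e^{-\gamma/4}X)$ integers.
\end{IEEEproof}

\section{Conclusion \label{sec:conc}}
For regular LDPC ensembles with $\gamma\ge3$, and with $\gamma$ odd in the binary case, we have proved that the condition obtained from the cutsize distribution becomes sufficient for $K$ parallel encodability once the row weight is increased by a factor $1+O(e^{-\gamma/4})$, uniformly in $K$.
The maximum parallel degree stays bounded as the code length grows, and it has order $\delta^{1/(\gamma-2)}$ for large $\delta$.

Three problems remain open.
We have not computed $C$, so Theorem \ref{the:main}(ii) does not decide particular small ensembles such as $(\gamma,\delta)=(3,6)$.
For fixed $\gamma$, the gap between $\kappa_2$ and $\kappa_1$ is not closed.
Finally, we do not know whether a polynomial time algorithm can find a block-diagonalization whose number of blocks is close to $K_{\max}$.

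\end{document}
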